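# Replacing separable quadratic constraints by randomly rotated squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual form of a 3D contact problem with given isotropic friction is a quadratic program in which pairs of unknowns lie in discs. We replace each disc by a single random square whose mean is the disc. The new problem has simple bounds only, the same number of unknowns and an orthogonally similar Hessian. We bound the resulting error for an arbitrary positive definite Hessian. For a flat contact surface and linear elements on quasi-uniform meshes of size $h$, uniformly rotated squares add an error $O(h^{1/2})$ in the energy norm. No quadrilaterals chosen independently of the load give a better worst-case order. If the displacement belongs to $H^{2+\delta}$, $0<\delta<1/2$, then squares adapted to the preceding solution reach the optimal order $O(h)$ after a number of bound constrained problems that depends only on $\delta$. Three suffice for $\delta\ge1/3$. The upper bounds hold in the root mean square.

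*Keywords:* Quadratic function; Separable quadratic constraints; Simple bounds; Random square; Given friction; Error estimate

*Mathematics Subject Classification:* 65K05, 90C20, 65N30, 74M10

## 1. Introduction

We consider the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b,\qquad \Omega=D_1\times\dots\times D_m\times\Omega_0, \tag{1}$$

where $A\in\mathbb R^{(2m+l)\times(2m+l)}$ is symmetric and positive definite, $D_i\subset\mathbb R^2$ is the closed disc of radius $g_i>0$ centred at the origin, and $\Omega_0\subset\mathbb R^l$ is a non-empty set defined by simple bounds. In 3D contact problems with given isotropic friction, the discs constrain the tangential contact forces and $\Omega_0$ constrains the normal ones.

If the discs were squares, then (1) could be solved by the finitely terminating algorithms for simple bounds [3,4]. Haslinger, Kučera and Dostál [2] approximated each disc by an intersection of rotated squares, and polygons are also common in rigid body dynamics [5]. A fixed polygon describes a different, anisotropic friction law, so the number of its sides must grow with the required accuracy. The construction of Ben-Tal and Nemirovski [6] reduces the cost of a relative accuracy $\varepsilon$ to $O(\log(1/\varepsilon))$ additional unknowns and general linear constraints per disc. This order is optimal when each disc has to be approximated accurately. To avoid additional unknowns, Kučera [1] proposed an algorithm that treats the discs directly, at the price of finite termination. Subsequent algorithms [7–9] keep the discs as well.

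We ask whether *one square per disc* is enough if the square may vary from node to node. No individual disc is then approximated well. However, an elastic body responds mainly to local averages of the contact forces, and an average of differently rotated squares can be round.

For a general $A$, we prove an error estimate that involves the diagonal blocks of $A$ (Theorem 4.1). We then apply it to a homogeneous elastic body with a flat contact surface separated from the clamped part of the boundary. The slip bound is positive and Lipschitz continuous, and the body is discretized by linear elements on quasi-uniform meshes of size $h$. Measuring errors in the energy norm and in the root mean square, we obtain three results.

1. Uniformly rotated squares with the same perimeters as the discs change the discrete displacement by $O(h^{1/2})$. No regularity of the solution is needed (Theorem 5.2).
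2. Polygons with at most $n$ vertices that are chosen independently of the load have an error of at least $ch^{1/2}/n$ for some smooth solution (Theorem 6.1).
3. Let the displacement belong to $H^{2+\delta}$, $0<\delta<1/2$. Squares adapted to the preceding solution give the optimal error $O(h)$ after a number of problems with simple bounds that is independent of $h$. Three problems suffice if $\delta\ge1/3$. In a nested iteration, one problem per mesh suffices (Corollary 5.6).

Thus neither quadratic constraints nor additional unknowns are needed to reach the finite element accuracy. We know of no earlier convergence result for isotropic friction that uses only simple bounds and a bounded number of unknowns per node.

The probabilistic ingredients are classical. The disc is a mean of segments [10], averages of independent random sets converge to their mean [11], and our variance argument is Maurey's empirical method [12]. The adapted squares combine importance sampling with a control variate, as used for gradients in [13].

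Section 2 collects the notation. The random square is studied in section 3, and the algorithm with its error estimate is given in section 4. Section 5 treats contact problems. Section 6 shows by examples that the estimates for uniformly rotated squares are sharp.

## 2. Notations and preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|x\|_A^2=x^\top Ax$. We write $\mathbf x_i\in\mathbb R^2$ for the pair of entries of $x$ that is constrained by $D_i$. The corresponding $2\times2$ diagonal block of $A$ is $A_{ii}$, and $a_i=\|A_{ii}\|$. Expectation is denoted by $\mathbb E$.

Let $\bar x$ be the solution to (1) and $\bar r=A\bar x-b$. Then

$$f(x)-f(\bar x)=\bar r^\top(x-\bar x)+\tfrac12\|x-\bar x\|_A^2\qquad\text{for all }x, \tag{2}$$

$$\bar r^\top(x-\bar x)\ge0\qquad\text{for all }x\in\Omega. \tag{3}$$

For an angle $\phi$ and $\mathbf y\in\mathbb R^2$, we define

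$$e(\phi)=(\cos\phi,\sin\phi)^\top,\qquad s(\phi,\mathbf y)=\|\mathbf y\|\operatorname{sign}\big(\mathbf y^\top e(\phi)\big).$$

For every interval $I$ of length $\pi$, we have

$$\frac12\int_I s(\phi,\mathbf y)\,e(\phi)\,d\phi=\mathbf y,\qquad \frac12\int_I|\mathbf y^\top e(\phi)|\,d\phi=\|\mathbf y\|. \tag{4}$$

Indeed, both integrands are $\pi$-periodic, so it suffices to integrate over the half circle centred at the direction of $\mathbf y$.

## 3. Properties of the random square

In this section, $D$ is one disc of radius $g$. We fix a point $\mathbf z=\|\mathbf z\|e(\phi_0)\in D$, called the *guess*, and take $\phi_0=0$ if $\mathbf z=0$. We also fix a probability density $\rho$ on $(-\pi/4,\pi/4)$ that is bounded away from zero. Let the angle $\theta$ have the density $\rho$, and put $\phi_1=\phi_0+\theta$, $\phi_2=\phi_1+\pi/2$. The *random square* is

$$S=\Big\{\mathbf z+\frac1{2\rho(\theta)}\sum_{j=1}^2\big(t_j-s(\phi_j,\mathbf z)\big)e(\phi_j):\ |t_1|\le g,\ |t_2|\le g\Big\}. \tag{5}$$

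For $\mathbf y\in D$, let $\xi(\mathbf y)\in S$ be the point given by $t_j=s(\phi_j,\mathbf y)$.

LEMMA 3.1 *For all $\mathbf v\in\mathbb R^2$ and $\mathbf y\in D$,*

$$\mathbb E\max_{\mathbf w\in S}\mathbf v^\top\mathbf w=g\|\mathbf v\|,\qquad \mathbb E\,\xi(\mathbf y)=\mathbf y .$$

*Proof* Let $I=(\phi_0-\pi/4,\phi_0+3\pi/4)$. Every bounded measurable function $F$ satisfies

$$\mathbb E\,\frac{F(\phi_1)+F(\phi_2)}{\rho(\theta)}=\int_IF(\phi)\,d\phi. \tag{6}$$

The maximum in the lemma equals

$$\mathbf v^\top\mathbf z+\frac1{2\rho(\theta)}\sum_{j=1}^2\Big(g|\mathbf v^\top e(\phi_j)|-s(\phi_j,\mathbf z)\,\mathbf v^\top e(\phi_j)\Big).$$

By (6) and (4), its expectation is $\mathbf v^\top\mathbf z+g\|\mathbf v\|-\mathbf v^\top\mathbf z$. In the same way, $\mathbb E\,\xi(\mathbf y)=\mathbf z+\mathbf y-\mathbf z$. ■

The mean of the square is therefore the disc, whatever the guess and the density. They influence only the variance of $\xi(\mathbf y)$. We use two choices.

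The *uniform square* has $\mathbf z=0$ and $\rho=2/\pi$. It is centred at the origin and has the side $\pi g/2$, so its perimeter equals that of $D$.

The *focused square* has an arbitrary guess $\mathbf z\in D$, a parameter $0<\tau\le1$ and the density

$$\rho(\theta)=\frac1{2\Lambda(\tau+|\theta|)},\qquad \Lambda=\ln\Big(1+\frac\pi{4\tau}\Big). \tag{7}$$

Typically, it is small and nearly aligned with $\mathbf z$. Occasionally, it is large and strongly rotated, which keeps its mean equal to $D$.

LEMMA 3.2 *Let $\mathbf y\in D$. The uniform square satisfies*

$$\mathbb E\|\xi(\mathbf y)-\mathbf y\|^2=\Big(\frac{\pi^2}8-1\Big)\|\mathbf y\|^2, \tag{8}$$

*and the focused square satisfies*

$$\mathbb E\|\xi(\mathbf y)-\mathbf y\|^2\le\Lambda\big(5\|\mathbf y-\mathbf z\|^2+\tau^2g^2\big). \tag{9}$$

*Proof* Lemma 3.1 gives $\mathbb E\|\xi(\mathbf y)-\mathbf y\|^2=\mathbb E\|\xi(\mathbf y)-\mathbf z\|^2-\|\mathbf y-\mathbf z\|^2$. For the uniform square, $\|\xi(\mathbf y)\|^2=2(\pi/4)^2\|\mathbf y\|^2$ almost surely, which proves (8).

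For the focused square, let $q$ be the $\pi/2$-periodic extension of $1/\rho$. Since $e(\phi_1)$ and $e(\phi_2)$ are orthonormal,

$$\mathbb E\|\xi(\mathbf y)-\mathbf z\|^2=\frac14\int_{-\pi/4}^{3\pi/4}q(\theta)\big(s(\phi_0+\theta,\mathbf y)-s(\phi_0+\theta,\mathbf z)\big)^2d\theta .$$

The integrand is $\pi$-periodic. Write $\mathbf y=\alpha\,e(\phi_0+\psi)$ with $\alpha\ge0$ and $|\psi|\le\pi$, and put $\beta=\|\mathbf z\|$. The squared difference equals $(\alpha-\beta)^2+4\alpha\beta$ for $\theta$ between $\pi/2$ and $\pi/2+\psi$ modulo $\pi$. It equals $(\alpha-\beta)^2$ almost everywhere else.

The integral of $q$ over an interval of length $\pi$ is $2\Lambda(\pi\tau+\pi^2/8)$. Moreover, $q(\pi/2+\theta)\le2\Lambda(\tau+|\theta|)$ for all $\theta$. Hence

$$\mathbb E\|\xi(\mathbf y)-\mathbf z\|^2\le\frac\Lambda2\Big(\pi\tau+\frac{\pi^2}8\Big)(\alpha-\beta)^2+\Lambda\alpha\beta\big(2\tau|\psi|+\psi^2\big).$$

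We have $2\tau|\psi|+\psi^2\le\tau^2+2\pi^2\sin^2(\psi/2)$ and $\alpha\beta\le g^2$. Now (9) follows from

$$\|\mathbf y-\mathbf z\|^2=(\alpha-\beta)^2+4\alpha\beta\sin^2(\psi/2),$$

because both $(\pi+\pi^2/8)/2$ and $\pi^2/2$ are less than $5$. ■

## 4. Algorithm and error estimate

We now replace all discs at once.

ALGORITHM 4.1 *Choose either uniform squares, or focused squares with guesses $\mathbf z_i\in D_i$ and a common $\tau$.*

*Sampling: Draw pairwise independent angles $\theta_1,\dots,\theta_m$ and define $S_i$ by (5) with $g=g_i$.*

*Minimization: Compute the minimizer $\hat x$ of $f$ on $\hat\Omega=S_1\times\dots\times S_m\times\Omega_0$.*

Express each pair $\mathbf x_i$ in its own basis $e(\phi_1),e(\phi_2)$. This change of variables is orthogonal and turns $\hat\Omega$ into a box. The step minimization is therefore a problem with simple bounds whose Hessian has the same size and spectrum as $A$.

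THEOREM 4.1 *Let $y\in\Omega$ be any non-random point. For uniform squares,*

$$\mathbb E\|\hat x-\bar x\|_A^2\le\Big(\frac{\pi^2}8-1\Big)\sum_{i=1}^ma_i\|\bar{\mathbf x}_i\|^2. \tag{10}$$

*For focused squares,*

$$\mathbb E\|\hat x-\bar x\|_A^2\le2\big(f(y)-f(\bar x)\big)+\Lambda\sum_{i=1}^ma_i\big(5\|\mathbf y_i-\mathbf z_i\|^2+\tau^2g_i^2\big). \tag{11}$$

*In both cases, $\mathbb E\,\hat x\in\Omega$.*

*Proof* The squares are uniformly bounded and depend continuously on the angles as long as these are non-zero. Thus $\hat x$ is a bounded random vector. By Lemma 3.1,

$$\mathbf v^\top\mathbb E\,\hat{\mathbf x}_i\le\mathbb E\max_{\mathbf w\in S_i}\mathbf v^\top\mathbf w=g_i\|\mathbf v\|\qquad\text{for all }\mathbf v\in\mathbb R^2,$$

so that $\mathbb E\,\hat{\mathbf x}_i\in D_i$. Since $\Omega_0$ is closed and convex, $\mathbb E\,\hat x\in\Omega$. Taking the expectation in (2) and using (3), we obtain

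$$\tfrac12\,\mathbb E\|\hat x-\bar x\|_A^2\le\mathbb Ef(\hat x)-f(\bar x). \tag{12}$$

Let $\xi\in\hat\Omega$ have the pairs $\xi_i=\xi_i(\mathbf y_i)$, and let its remaining entries be those of $y$. Then $f(\hat x)\le f(\xi)$. The vectors $\xi_i-\mathbf y_i$ have zero means and are pairwise independent, so the off-diagonal blocks of $A$ do not contribute to $\mathbb E\|\xi-y\|_A^2$. Therefore

$$\mathbb Ef(\hat x)\le f(y)+\tfrac12\,\mathbb E\|\xi-y\|_A^2\le f(y)+\tfrac12\sum_{i=1}^ma_i\,\mathbb E\|\xi_i-\mathbf y_i\|^2 .$$

We combine this with (12) and Lemma 3.2, taking $y=\bar x$ for (10). ■

*Remark 1* Two random numbers are enough for the sampling. If $\zeta_1,\zeta_2$ are independent and uniform in $(0,1)$, then the fractional parts of $\zeta_1+i\zeta_2$ are pairwise independent and uniform. Map them affinely to $\zeta^{(i)}\in(-1,1)$. Then $\theta_i=\pi\zeta^{(i)}/4$ is uniform, and $\theta_i=\tau\big(\exp(\Lambda|\zeta^{(i)}|)-1\big)\operatorname{sign}\zeta^{(i)}$ has the density (7).

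*Remark 2* If $\hat x\in\hat\Omega$ minimizes $f$ only up to an error $\varepsilon$ in its value, then the same proof adds $2\varepsilon$ to (10) and (11).

## 5. Convergence for contact problems

Theorem 4.1 is useful when the diagonal blocks of $A$ are small in relation to the size of the discs. Contact problems have this property.

Let a homogeneous, linearly elastic body occupy a bounded Lipschitz polyhedron $\mathcal O\subset\mathbb R^3$. It is clamped on a part $\Gamma_u$ of the boundary of positive area. It touches a rigid foundation along a planar Lipschitz polygon $\Gamma_c$ with the outer normal $\nu$, where $\overline\Gamma_c\cap\overline\Gamma_u=\emptyset$. We write $v_\nu$ and $v_t$ for the normal and tangential parts of a vector $v$.

Let $V$ be the space of fields in $H^1(\mathcal O)^3$ that vanish on $\Gamma_u$. We denote the stress tensor by $\sigma(v)$, the elastic bilinear form by $a(\cdot,\cdot)$ and the energy norm by $\|v\|_a$. By Korn's inequality, this norm is equivalent to the $H^1$-norm on $V$. The load $L$ is given by square integrable volume forces and by square integrable tractions outside $\Gamma_c\cup\Gamma_u$. The slip bound $g$ is positive and Lipschitz continuous on $\overline\Gamma_c$. Put

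$$K=\{\mu\in\mathbb R^3:\ \mu_\nu\ge0,\ \|\mu_t\|\le1\},\qquad j(v)=\sup_{\mu\in K}\mu^\top v,$$

so that $j(v)=\|v_t\|$ if $v_\nu\le0$ and $j(v)=+\infty$ otherwise.

The displacement $u$ minimizes $\frac12\|v\|_a^2-L(v)+\int_{\Gamma_c}g\,j(v)$ on $V$. For $u\in H^2(\mathcal O)^3$, this is equivalent to the following conditions on $\lambda=-\sigma(u)\nu$ and $\mu=\lambda/g$:

$$a(u,v)+\int_{\Gamma_c}\lambda^\top v=L(v)\quad\text{for all }v\in V,\qquad \mu\in K\ \text{ and }\ \mu^\top u=j(u)\quad\text{a.e. on }\Gamma_c. \tag{13}$$

We use shape regular, quasi-uniform tetrahedral meshes that are compatible with $\Gamma_c$ and $\Gamma_u$ and have the maximal diameter $h\le1/4$. Let $V_h\subset V$ consist of the continuous piecewise linear fields. Let $p_1,\dots,p_m$ be the nodes on $\overline\Gamma_c$ and $\varphi_i$ their basis functions, and put

$$w_i=\int_{\Gamma_c}\varphi_i,\qquad g_i=\int_{\Gamma_c}g\varphi_i .$$

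A vector $x\in\mathbb R^{3m}$ consists of nodal forces $x^{(i)}\in\mathbb R^3$ with the tangential parts $\mathbf x_i$. It determines $U(x)\in V_h$ by

$$a(U(x),v)=L(v)-\sum_{i=1}^m(x^{(i)})^\top v(p_i)\qquad\text{for all }v\in V_h. \tag{14}$$

The dual problem is to minimize $f(x)=\frac12\|U(x)\|_a^2$ subject to $x^{(i)}\in g_iK$. Up to an additive constant, it has the form (1), and

$$\|x-x'\|_A=\|U(x)-U(x')\|_a,\qquad (Ax-b)^{(i)}=-U(x)(p_i). \tag{15}$$

The usual finite element solution is $u_h=U(\bar x)$. Algorithm 4.1 produces $\hat u_h=U(\hat x)$.

Below, $c$ and $C$ are positive constants that depend on the body, the material, $g$ and the regularity of the meshes, but not on $h$. In particular, $w_i$, $g_i$ and $1/m$ lie between $ch^2$ and $Ch^2$. The norm of $H^r(G)$ is denoted by $\|\cdot\|_{r,G}$.

LEMMA 5.1 *We have $a_i\le Ch^{-1}$ and $\|x\|_A^2\ge ch^{-1}\|x\|^2$.*

*Proof* By (14) and (15),

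$$\|x\|_A=\sup_{0\ne v\in V_h}\ \|v\|_a^{-1}\sum_i(x^{(i)})^\top v(p_i).$$

An inverse inequality and the embedding of $H^1(\mathcal O)$ in $L^6(\mathcal O)$ give $\|v(p_i)\|\le Ch^{-1/2}\|v\|_a$. This proves the first assertion. For the second, take $v=\sum_ix^{(i)}\varphi_i$, which satisfies $\|v\|_a^2\le Ch\|x\|^2$. ■

THEOREM 5.2 *For uniform squares and every load,*

$$\mathbb E\|\hat u_h-u_h\|_a^2\le Ch,$$

*where $C$ is independent of the load.*

*Proof* Use (10), (15) and $\sum_ia_ig_i^2\le Ch^{-2}h^{-1}h^4=Ch$. ■

In the rest of this section, we assume that

$$u\in H^{2+\delta}(\mathcal O)^3\qquad\text{for some }0<\delta<1/2. \tag{16}$$

The constants may now depend also on $\delta$ and $\|u\|_{2+\delta,\mathcal O}$. We extend $u$ to a field in $H^{2+\delta}(\mathbb R^3)^3$. The facts on Sobolev spaces and interpolation that we use can be found in [18,19]. If $N_1$ and $N_2$ are the $R$-neighbourhoods of a line and of a plane, respectively, then

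$$\|v\|_{0,N_1}^2\le CR^2\|v\|_{1+\delta,\mathbb R^3}^2,\qquad \|v\|_{0,N_2}^2\le CR^{2\delta}\|v\|_{\delta,\mathbb R^3}^2. \tag{17}$$

To see this, apply Hölder's inequality on the cross-sections, together with the embeddings $H^{1+\delta}(\mathbb R^2)\subset L^\infty$ and $H^\delta(\mathbb R)\subset L^{2/(1-2\delta)}$.

We shall use (11) with the vector of exact nodal forces,

$$y^{(i)}=\int_{\Gamma_c}\lambda\varphi_i. \tag{18}$$

The next lemma is an auxiliary estimate of Falk's type [17]. For error estimates of related discretizations, see [14–16].

LEMMA 5.3 *Under (16), we have $y\in\Omega$, $\|u-U(y)\|_a\le Ch$ and $f(y)-f(\bar x)\le Ch^2$.*

*Proof* Since $K$ is closed and convex, $y^{(i)}\in g_iK$. By (13) and (14), $U(y)$ is the $a$-orthogonal projection of $u$ onto $V_h$. This gives the second assertion.

For $v\in V_h$, put $P(v)=\frac12\|v\|_a^2-L(v)+\sum_ig_ij(v(p_i))$. For $x\in\Omega$, (14) gives

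$$f(x)+P(v)=\tfrac12\|v-U(x)\|_a^2+G(x,v),\qquad G(x,v)=\sum_i\Big(g_ij(v(p_i))-(x^{(i)})^\top v(p_i)\Big)\ge0 .$$

In particular, $-f(\bar x)\le P(v)$. As $\|v-U(y)\|_a\le\|v-u\|_a$, we obtain

$$f(y)-f(\bar x)\le\tfrac12\|v-u\|_a^2+G(y,v). \tag{19}$$

We choose $v$ as follows. If $p_i$ lies in the interior of $\Gamma_c$, let $\omega_i\subset\Gamma_c$ be a disc centred at $p_i$ with a radius between $ch$ and $h$. Otherwise, let $\omega_i\subset\overline\Gamma_c$ be a mesh triangle with the vertex $p_i$. Let $v(p_i)$ be the mean of $u$ over $\omega_i$, and let $v$ coincide with $u$ at all other nodes.

We first estimate $\|v-u\|_a$. Let $B_i$ be the ball of radius $h$ centred at $p_i$. By the Bramble–Hilbert lemma, there is an affine field $\ell_i$ such that $\|u-\ell_i\|\le Ch^{1/2}\|u\|_{2,B_i}$ on $B_i$ and $\nabla\ell_i$ is the mean of $\nabla u$ over $B_i$. At an interior node, the mean of $\ell_i$ over $\omega_i$ is $\ell_i(p_i)$. At a node on $\partial\Gamma_c$, it differs from $\ell_i(p_i)$ by at most $h\|\nabla\ell_i\|\le Ch^{-1/2}\|\nabla u\|_{0,B_i}$. The balls have bounded overlap. Hence, if $I_hu$ is the nodal interpolant,

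$$\|v-I_hu\|_a^2\le Ch\sum_i\|v(p_i)-u(p_i)\|^2\le Ch^2\|u\|_{2,\mathbb R^3}^2+C\sum_{p_i\in\partial\Gamma_c}\|\nabla u\|_{0,B_i}^2\le Ch^2 .$$

The last step uses the first inequality in (17) for the edges of $\Gamma_c$. It follows that $\|v-u\|_a\le Ch$.

It remains to estimate $G(y,v)$. By (13), for almost all $p,p'\in\Gamma_c$,

$$\Psi(p,p'):=j(u(p'))-\mu(p)^\top u(p')=\big(\mu(p')-\mu(p)\big)^\top u(p')\ge0 .$$

Jensen's inequality for $j$, together with $\sum_i\varphi_i=1$ on $\Gamma_c$, gives

$$G(y,v)\le\sum_i\frac1{|\omega_i|}\int_{\Gamma_c}\int_{\omega_i}g(p)\varphi_i(p)\Psi(p,p')\,dp'\,dp\le\frac C{h^2}\iint_{\substack{p,p'\in\Gamma_c\\ \|p-p'\|\le2h}}\Psi(p,p')\,dp'\,dp .$$

Write $\Delta_du(p)=u(p+d)-u(p)$. Symmetrizing in $p$ and $p'$, we find that the last double integral equals half the integral, over planar vectors $\|d\|\le2h$, of

$$J(d)=\int_{\Gamma_c\cap(\Gamma_c-d)}(\Delta_d\mu)^\top\Delta_du .$$

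By (16) and the assumptions on $g$, the field $\mu$ extends to a field in $H^{1/2+\delta}(\mathbb R^2)^3$. Put $r=1/2-\delta$. Since $0<r<1/2$, multiplication by the indicator function of $\Gamma_c$ is bounded on $H^r(\mathbb R^2)$ [18, Corollary 1.4.4.5]. The same bound holds for all translates of $\Gamma_c$. Therefore

$$|J(d)|\le C\|\Delta_d\mu\|_{-r,\mathbb R^2}\|\Delta_du\|_{r,\mathbb R^2}\le C\|d\|^2\|\mu\|_{1-r,\mathbb R^2}\|u\|_{1+r,\mathbb R^2}\le Ch^2 .$$

Thus $G(y,v)\le Ch^2$, and (19) completes the proof. ■

We next construct guesses from any approximate displacement $\tilde u\in V$ and a radius $R\in[h,1]$. Let $\tilde\lambda_i$ be the mean of $-\sigma(\tilde u)\nu$ over the part of $\mathcal O$ within the distance $R$ of $p_i$. We set

$$\mathbf z_i=\text{the projection of }(w_i\tilde\lambda_i)_t\text{ onto }D_i. \tag{20}$$

LEMMA 5.4 *Under (16),*

$$\sum_i\|\mathbf y_i-\mathbf z_i\|^2\le Ch^2\big(R^{1+2\delta}+R^{-1}\|u-\tilde u\|_a^2\big).$$

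*Proof* Since $\mathbf y_i\in D_i$, the projection does not increase the distance to $\mathbf y_i$. The Cauchy–Schwarz inequality then gives

$$\|\mathbf y_i-\mathbf z_i\|^2\le w_i\int_{\Gamma_c}\varphi_i\|\lambda-\tilde\lambda_i\|^2. \tag{21}$$

Consider the field $T=-\sigma(u)\nu\in H^{1+\delta}(\mathbb R^3)^3$, whose trace on $\Gamma_c$ is $\lambda$. Divide the plane of $\Gamma_c$ into square cells $Q$ of side $R$. Let $B_Q$ be the ball of radius $3R$ concentric with $Q$, and let $T_Q$ be the mean of $T$ over $B_Q$. The scaled trace and Poincaré inequalities give

$$\|T-T_Q\|_{0,Q}^2\le CR\|\nabla T\|_{0,B_Q}^2 .$$

If $\varphi_i$ does not vanish identically on $Q\cap\Gamma_c$, then the set defining $\tilde\lambda_i$ lies in $B_Q$. Its volume is at least $cR^3$. Using the Poincaré inequality again, we get

$$\|\tilde\lambda_i-T_Q\|^2\le CR^{-3}\big(\|u-\tilde u\|_{1,B_Q\cap\mathcal O}^2+R^2\|\nabla T\|_{0,B_Q}^2\big).$$

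Consequently,

$$\sum_i\int_{Q\cap\Gamma_c}\varphi_i\|\lambda-\tilde\lambda_i\|^2\le C\big(R\|\nabla T\|_{0,B_Q}^2+R^{-1}\|u-\tilde u\|_{1,B_Q\cap\mathcal O}^2\big).$$

The balls $B_Q$ have bounded overlap and lie within the distance $3R$ of the plane. We sum over $Q$, apply the second inequality in (17) to $\nabla T$, and use (21). ■

THEOREM 5.5 *Assume (16). Let Algorithm 4.1 use focused squares with $\tau=h$ and the guesses (20). Then*

$$\mathbb E\|u-\hat u_h\|_a^2\le Ch^2+C\Lambda h\big(R^{1+2\delta}+R^{-1}\|u-\tilde u\|_a^2\big), \tag{22}$$

*where $\Lambda=\ln(1+\pi/(4h))$ and $C$ is independent of $R$ and $\tilde u$.*

*Proof* By (15),

$$\|u-\hat u_h\|_a\le\|u-U(y)\|_a+\|y-\bar x\|_A+\|\bar x-\hat x\|_A .$$

The first two terms are at most $Ch$, by Lemma 5.3, (2) and (3). For the third, we use (11) with Lemmas 5.1, 5.3 and 5.4. The remaining contribution is $\Lambda\tau^2\sum_ia_ig_i^2\le C\Lambda h^3\le Ch^2$. ■

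In (22), the error of $\tilde u$ is multiplied by $\Lambda h/R$, which is small for a suitable $R$. This suggests the following iteration.

ALGORITHM 5.1 *Compute $u^1$ by Algorithm 4.1 with uniform squares. For $k=1,2,\dots$, perform two steps, either on the same mesh or on a finer one.*

*Averaging: Choose $R_k$ and compute the guesses (20) from $\tilde u=u^k$ and $R=R_k$.*

*Correction: Compute $u^{k+1}$ by Algorithm 4.1 with focused squares, $\tau=h$ and new angles that are independent of the previous ones.*

COROLLARY 5.6 *Assume (16).*

(i) *Keep the mesh fixed. Put $\kappa=(1+2\delta)/(2+2\delta)$ and $R_k=h^{1-\kappa^k}$. Let $k_*$ be the least $k$ with $1+\kappa+\dots+\kappa^{k-1}>2$. Then*

$$\mathbb E\|u-u^{k_*}\|_a^2\le Ch^2 .$$

*The number $k_*$ is finite and depends only on $\delta$. It equals $3$ for $\delta\ge1/3$.*

(ii) *Compute $u^k$ on a mesh of size $h_k$, where $h_{k+1}=h_k/2$. Put $\Lambda_k=\ln(1+\pi/(4h_k))$ and $R_k=h_{k+1}\Lambda_{k+1}^2$. Then $\mathbb E\|u-u^k\|_a^2\le Ch_k^2$ for all $k$, with $C$ independent of $k$.*

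*Proof* Write $E_k=\mathbb E\|u-u^k\|_a^2$. We apply (22) conditionally on $u^k$ and take the expectation. This gives (22) with $E_{k+1}$ on the left and $E_k$ in place of $\|u-\tilde u\|_a^2$.

(i) Put $\gamma_k=1+\kappa+\dots+\kappa^{k-1}$. Then $R_k=h^{(1-\kappa)\gamma_k}\in[h,1]$ and

$$R_k^{1+2\delta}=R_k^{-1}h^{\gamma_k}=h^{\kappa\gamma_k}.$$

Theorem 5.2 and Lemma 5.3 give $E_1\le Ch$. If $E_k\le C\Lambda^{k-1}h^{\gamma_k}$, then

$$E_{k+1}\le C\big(h^2+\Lambda^kh^{\gamma_{k+1}}\big).$$

This continues the induction as long as $\gamma_{k+1}\le2$. As soon as $\gamma_{k+1}>2$, the right-hand side is at most $Ch^2$. This happens eventually, because $\gamma_k\to2+2\delta$. If $\delta\ge1/3$, then $\kappa\ge5/8$, so that $\gamma_2<2<129/64\le\gamma_3$.

(ii) We have $1\le\Lambda_k^2\le\pi/(4h_k)$, so the radii are admissible. Since $h^{2\delta}\Lambda^{3+4\delta}$ is bounded for $h\le1/4$, we obtain

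$$h_{k+1}^{-2}E_{k+1}\le C+4C\Lambda_{k+1}^{-1}\,h_k^{-2}E_k .$$

As $\Lambda_k\to\infty$, the sequence $h_k^{-2}E_k$ is bounded. ■

## 6. Examples

The first example shows that the constant in (10) is exact. The second shows that the order in Theorem 5.2 cannot be improved without information about the load.

*Example 6.1* Let $m=1$, $l=0$, $A=I$ and $b=t\,e(\phi)$ with $t>g_1$. Then $\bar x=g_1e(\phi)$. As $t\to\infty$, the solution $\hat x$ for the uniform square converges almost surely to the vertex $\xi(\bar x)$. By (8) and dominated convergence, the two sides of (10) have the same limit.

*Example 6.2* Consider the body of section 5 with a constant slip bound $g$, and place the origin in the plane of $\Gamma_c$. Let $\chi$ be a smooth function that equals $1$ near $\overline\Gamma_c$ and $0$ near $\overline\Gamma_u$. Regarding $e(\phi)$ as a tangential vector, put

$$u_\phi(p)=\chi(p)\big(e(\phi)+(\nu^\top p)\,c_\phi\big).$$

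Here $c_\phi\in\mathbb R^3$ is chosen so that $-\sigma(u_\phi)\nu=g\,e(\phi)$ on $\Gamma_c$. This is possible because the traction is a positive definite linear function of $c_\phi$. Let the load consist of the volume forces of $u_\phi$ and its tractions outside $\Gamma_c\cup\Gamma_u$. Then (13) holds, so $u_\phi$ solves the contact problem. It is smooth, uniformly in $\phi$.

THEOREM 6.1 *In Example 6.2, replace the discs $D_i$ by arbitrary convex polygons $\Pi_i$ with at most $n\ge3$ vertices that do not depend on $\phi$. Let $x_\phi$ be the resulting minimizer. Then*

$$\frac1{2\pi}\int_0^{2\pi}\|u_\phi-U(x_\phi)\|_a^2\,d\phi\ge\frac{ch}{n^2},$$

*where $c$ is independent of $h$, $n$ and the polygons.*

*Proof* Let $\mathbf v_i$ be the tangential part of $U(x_\phi)(p_i)$, and let $\mathbf x_i$ be the $i$th pair of $x_\phi$. By (15) and optimality, $\mathbf x_i$ maximizes $\mathbf v_i^\top\mathbf w$ over $\mathbf w\in\Pi_i$. The exact nodal forces (18) have the pairs $\mathbf y_i=g_ie(\phi)$.

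Call $\phi$ *good for $i$* if two conditions hold. First, $e(\phi)$ makes an angle greater than $\pi/(4n)$ with the outer normal of every edge of $\Pi_i$. Second, the distance of $g_ie(\phi)$ from every vertex of $\Pi_i$ is at least $g_i/(2n)$. Each edge and each vertex excludes an arc of length at most $\pi/(2n)$. Hence the good angles have measure at least $\pi$.

Let $\phi$ be good for $i$, and suppose that $\|\mathbf v_i-e(\phi)\|<1/(2n)$. Since $1/(2n)\le\sin(\pi/(4n))$, the vector $\mathbf v_i$ is non-zero and is not an outer normal of any edge. Thus $\mathbf x_i$ is a vertex. For every good angle, we therefore have

$$\|\mathbf v_i-e(\phi)\|^2+g_i^{-2}\|\mathbf x_i-\mathbf y_i\|^2\ge\frac1{4n^2}. \tag{23}$$

Put $\varepsilon_\phi=\|u_\phi-U(x_\phi)\|_a$. On $\Gamma_c$, the difference $U(x_\phi)-u_\phi$ is piecewise linear. The trace inequality gives

$$\sum_i\|\mathbf v_i-e(\phi)\|^2\le Ch^{-2}\varepsilon_\phi^2 .$$

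Since $U(y)$ is the $a$-orthogonal projection of $u_\phi$ onto $V_h$, we have $\|x_\phi-y\|_A\le\varepsilon_\phi$. By Lemma 5.1,

$$\sum_ig_i^{-2}\|\mathbf x_i-\mathbf y_i\|^2\le Ch^{-3}\varepsilon_\phi^2 .$$

We integrate (23) over the good angles and sum over $i$. This yields $\pi m/(4n^2)\le Ch^{-3}\int_0^{2\pi}\varepsilon_\phi^2\,d\phi$, and the theorem follows from $m\ge ch^{-2}$. ■

The estimate holds for every realization of the polygons, so it also covers random polygons that are independent of the load.

*Remark 3* The dependence on $n$ is sharp as well. Replace a disc of radius $g$ by a uniformly rotated regular $n$-gon with the circumradius $g\pi/(n\sin(\pi/n))$. Let $\xi(\mathbf y)$ be $\|\mathbf y\|/g$ times the vertex that is closest in direction to $\mathbf y$. Its angular deviation from $\mathbf y$ is uniform in $(-\pi/n,\pi/n)$. Hence both identities of Lemma 3.1 hold, and the constant in (8) becomes

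$$\frac{(\pi/n)^2}{\sin^2(\pi/n)}-1=O(n^{-2}).$$

The proofs of Theorems 4.1 and 5.2 then give $\mathbb E\|\hat u_h-u_h\|_a^2\le Ch/n^2$.

## 7. Conclusions and comments

One random square per node gives a convergent discretization of given isotropic friction. The normal and tangential forces are computed together from a problem with simple bounds that has the original size and spectrum. Polygons chosen in advance need at least of the order of $h^{-1/2}$ vertices to attain the error $O(h)$. Under the regularity assumption (16), four vertices are enough if the squares are adapted a fixed number of times.

The method reaches the accuracy of the discretization, but it does not solve (1) exactly. The computed forces are guaranteed to satisfy the quadratic constraints only in the mean. For a general Hessian, the right-hand side of (10) need not be small, as Example 6.1 shows. We have performed no numerical experiments and make no claim about computing times relative to [1,7–9]. Curved contact surfaces and Coulomb friction, where the radii depend on the solution, are not covered by our analysis.
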